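# The theta relaxation of the maximum stable set problem with weights on vertex-subsets has subpolynomial gap on perfect graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the *maximum stable set problem with weights on vertex-subsets* (STABws), a stable set earns the nonnegative weight of every prescribed vertex-subset that it meets. Campêlo et al. reduced it to an ordinary stable set problem by splitting vertices and turning the subsets into cliques. The second operation can destroy perfection. We prove that it nearly preserves the exactness of the Lovász theta relaxation. If $H$ arises from a perfect graph on $n$ vertices by turning vertex-subsets into cliques, with each vertex in at most $r$ subsets, then the theta body of $H$ lies within $r\,n^{o(1)}$ times its stable set polytope. Consequently, on perfect graphs a single semidefinite program of polynomial size estimates the optimal value of STABws within a factor $\exp(O((\log n)^{29/30}))$. Still on perfect graphs, its gap can be $\exp(\Omega(\sqrt{\log n}))$, while the gap of the clique inequalities can be $\Omega(n^{1/4})$. The proof rests on a decomposition theorem for graphs with no odd hole.

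**Keywords:** Maximum stable set; Perfect graphs; Semidefinite programming

## 1. Introduction

Let $G=(V,E)$ be a graph on $n$ vertices, let $\mathcal S$ be a family of nonempty subsets of $V$, called *structures*, and let $w:\mathcal S\to\mathbb R_+$. The problem STABws asks for a stable set such that the structures it meets have the largest possible total weight. We denote this weight by $\mathrm{OPT}$. It is the pricing problem of column generation for vertex coloring once cuts on vertex-subsets are added [10], and its polyhedral study was begun by Campêlo et al. [4].

The question behind [4] is how much of the theory of the stable set polytope survives when weights move from vertices to subsets. That paper transforms STABws into a weighted stable set problem by splitting vertices until the structures are disjoint, and then converting each structure into a clique. Perfect graphs are the natural test of this transformation, because their stable set polytope coincides with both the clique relaxation and the theta body [9]. Splitting preserves perfection, but the conversion into cliques does not. On general graphs, the theta body can overestimate the optimum by a factor $n^{1-o(1)}$ [6].

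We show that, for perfect $G$, the two relaxations behave very differently after the transformation.

- The theta body overestimates $\mathrm{OPT}$ by a factor of at most $\exp(O((\log n)^{29/30}))=n^{o(1)}$, whatever the number, sizes and weights of the structures (Theorem 1 and Corollary 1).
- This factor can be $\exp(\Omega(\sqrt{\log n}))$, so no polylogarithmic bound holds (Theorem 3).
- The clique inequalities can overestimate $\mathrm{OPT}$ by a factor $n^{1/4}/2$ (Proposition 3).

These results concern optimal values. We do not give a polynomial-time rounding algorithm.

The objective of STABws is monotone and submodular. Chekuri and Quanrud [5] obtain constant-factor approximations for such objectives on chordal graphs and related classes. For all perfect graphs, the general approximation of submodular functions in [8], combined with [9], gives a factor $O(\sqrt n\log n)$. Stamoulis [17] studies exactness of relaxations under the same conversion into cliques when $G$ is a line graph. It matters that the added edges form cliques with little overlap: the union of just two comparability graphs may have no clique or stable set of size larger than $n^{1/3+o(1)}$ [13].

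Our main tool, Theorem 2, partitions any graph with no odd hole into $O(\log^5 n)$ very simple induced subgraphs. The closest earlier results are those on large complete or anticomplete pairs, due to Fox [7] for comparability graphs and to Scott, Seymour and Spirkl [16] for perfect graphs. We borrow parity arguments in breadth-first layers [15], ball growing [1], and the container method [11]. Containers were combined with random sampling of perfect graphs by Bucić, Fox and Pham [3].

Section 2 defines the relaxation and states the main result. Section 3 proves the decomposition theorem, and Section 4 uses it to prove the main result. Section 5 contains the two lower bounds, and Section 6 lists open problems.

## 2. Semidefinite formulation

**Definition 1.** We denote by $G+\mathcal S$ the graph obtained from $G$ by making every structure a clique.

The transformation of [4] is as follows. Let $G_2$ have a vertex $(v,S)$ for each $v\in S\in\mathcal S$, with $(u,S)$ adjacent to $(v,S')$ when $uv\in E$. Let $\mathcal S_2$ consist of the disjoint sets $S\times\{S\}$, put $G_3=G_2+\mathcal S_2$, and give $(v,S)$ the weight $w(S)$. Then $\mathrm{OPT}$ is the maximum weight of a stable set of $G_3$. Substitution preserves perfection [14], so $G_2$ is perfect whenever $G$ is.

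**Definition 2.** The *theta body* $TH(H)$ of a graph $H$ consists of the points $x$ for which there are a unit vector $e$ and vectors $z_v$ such that $\langle e,z_v\rangle=\|z_v\|^2=x_v$ for every vertex, and $z_u\perp z_v$ for every edge $uv$. Equivalently, some positive semidefinite matrix $C$ satisfies
$$C_{vv}\le x_v-x_v^2\quad\text{for all }v,\qquad C_{uv}=-x_ux_v\quad\text{for all edges }uv. \tag{1}$$
We write $\vartheta(H,w)=\max\{wx:x\in TH(H)\}$, omitting $w$ for unit weights.

We use the following standard facts [9,12]. The theta body is compact, convex and down-closed in the nonnegative orthant, and it contains the stable set polytope $STAB(H)$. We have $xy\le1$ for $x\in TH(H)$ and $y\in TH(\overline H)$. The function $\vartheta$ is monotone under induced subgraphs, additive over disjoint unions, and computable to any prescribed precision in polynomial time.

**Theorem 1.** *There is an absolute constant $C_0$ such that the following holds with $\rho(n)=\exp(C_0(\ln n)^{29/30})$. Let $G$ be a perfect graph on at most $n$ vertices, let every vertex belong to at most $r\ge1$ structures, and let $H=G+\mathcal S$. Then*
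$$\chi(H)\le r\rho(n)\,\vartheta(\overline H)\qquad\text{and}\qquad TH(H)\subseteq r\rho(n)\,STAB(H).$$

**Corollary 1.** *Every instance of STABws on a perfect graph with $n$ vertices satisfies*
$$\mathrm{OPT}\le\vartheta(G_3,w)\le3\rho(n^3)\,\mathrm{OPT}.$$

Until the end of Section 4, graphs have at most $n$ vertices and $n$ is sufficiently large. Smaller values are covered by increasing $C_0$.

Adjacency refers to $G$ unless stated otherwise, and $\omega(B)$ and $\alpha(B)$ are the clique and stability numbers of $G[B]$. Two disjoint sets are *complete* if all edges between them are present, and *anticomplete* if none is. A set $B$ is *$d$-sparse* if $|N[v]\cap B|\le d$ for all $v\in B$, where $N[v]$ is the closed neighborhood. It is *$d$-dense* if it is $d$-sparse in $\overline G$. We denote by $\tau_d(B)$ the largest size of a $d$-dense subset of $B$.

We need two standard tools. Call a random variable $Z\ge0$ *tame* if $\mathbb Ee^Z\le e^{2\mathbb EZ}$. By the inequalities of Markov and Jensen, tame variables satisfy
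$$\Pr[Z\ge2\mathbb EZ+s]\le e^{-s},\qquad \mathbb E\max_{i\le k}Z_i\le2\max_{i\le k}\mathbb EZ_i+\ln k. \tag{2}$$
Sums of independent $[0,1]$-valued variables are tame. More generally, so are *self-bounding* functions [2]. These are the nonnegative functions $Z$ of independent variables for which there are functions $Z^{(i)}$, not depending on the $i$-th variable, with $0\le Z-Z^{(i)}\le1$ and $\sum_i(Z-Z^{(i)})\le Z$.

The second tool is the container procedure of Kleitman and Winston [11].

**Procedure.** The input is an ordered vertex set $F$, a number $\gamma\in(0,1]$, and a stable set $I\subseteq F$. While some $v\in F$ has $|N[v]\cap F|>\gamma|F|$, take the first such $v$. If $v\in I$, mark $v$ and delete $N[v]$ from $F$. Otherwise delete only $v$. Output the final set $F$.

The output is $\gamma|F|$-sparse and contains the unmarked vertices of $I$. Each mark shrinks $F$ by a factor $1-\gamma$, so there are at most $2\gamma^{-1}\ln n$ marks. The marked set determines the run. Hence, as $I$ varies, there are at most $\exp(3\gamma^{-1}\ln^2n)$ runs.

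**Lemma 1.** *Let $d\ge1$, and let $B'$ contain each vertex of $B$ independently with probability $1/d$. Then $\mathbb E\,\omega(B')=O(\ln^2n)\,\tau_d(B)/d$.*

**Proof.** Put $\tau=\tau_d(B)$. If $|B|\le d$, then $\tau=|B|$ and the claim is clear. Otherwise $\tau\ge d/2$, and we apply the procedure in $\overline G$ with $\gamma=d/(16\tau)$.

Every output has fewer than $4\tau$ vertices. Indeed, in a random $4\tau$-subset of a larger output, a member has on average at most $d/4$ non-neighbors other than itself. For some such subset, $2\tau$ members have at most $\lfloor d/2\rfloor$ of them. These members form a $d$-dense set, a contradiction.

A clique of $B'$ lies in an output, apart from its marked vertices. By (2), $\mathbb E\,\omega(B')\le2\gamma^{-1}\ln n+8\tau/d+3\gamma^{-1}\ln^2n$. □

## 3. A decomposition of graphs with no odd hole

An *odd hole* is an induced cycle of odd length at least five. Neither a perfect graph nor its complement contains one.

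**Definition 3.** A *grid* is a vertex set with two partitions, into *rows* and into *columns*, such that two vertices sharing exactly one of row and column are adjacent, and two vertices sharing neither are nonadjacent. Rows and columns are called *lines*. A nonempty intersection of a row and a column is a *cell*. A *co-grid* is a grid of $\overline G$.

Thus a grid induces the line graph of a bipartite graph, with arbitrary graphs (the cells) substituted for its vertices. Subsets of grids are grids, and so are unions of pairwise anticomplete grids.

**Theorem 2.** *The vertex set of a graph with no odd hole can be partitioned into at most $L=O(\ln^5n)$ grids in which every cell is contained in the closed neighborhood of a vertex.*

We start with two sampling facts.

**Lemma 2.** (i) *If $A$ and $B$ are disjoint and every vertex of $B$ has a neighbor in $A$, then for some $A'\subseteq A$ there are $\Omega(|B|/\ln n)$ vertices of $B$ with exactly one neighbor in $A'$.*

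(ii) *Suppose that the vertices are partitioned into classes, and that each vertex of $B$ names at most $s\ge1$ classes other than its own. Then $B$ has a subset of size $\Omega(|B|/s)$ in which no vertex names the class of another.*

**Proof.** (i) For some $i$, there are $\Omega(|B|/\ln n)$ vertices of $B$ with between $2^{i-1}$ and $2^i$ neighbors in $A$. Sample $A$ at rate $2^{-i-1}$. Each of these vertices keeps exactly one neighbor with probability at least $3/16$.

(ii) Select each class with probability $1/(s+1)$. Keep a vertex if its class is selected and none of those it names is. This has probability at least $1/(e(s+1))$. □

The next lemma extracts a grid from a parity condition. A vertex of a path is *alone* in a class if it is the only vertex of the path in that class.

**Lemma 3.** *Let $W$ have two partitions, into red classes and into blue classes. Suppose that every induced path in $W$ with one end alone in its blue class and the other end alone in its red class has even length. Then $W$ contains a grid of size $\Omega(|W|)$, each of whose cells lies in a class.*

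**Proof.** The hypothesis is symmetric in the colors. Applied to paths of length one, it shows that adjacent vertices share a class. Call an edge *red* if its ends share only a red class, and *blue* if they share only a blue class. Define red and blue neighbors accordingly.

Repeatedly delete a vertex whose remaining red neighbors lie in at most one blue class, or whose remaining blue neighbors lie in at most one red class. Suppose that a third of $W$ is deleted for the first reason. Let each such vertex name that blue class, if there is one. Lemma 2(ii) gives $\Omega(|W|)$ vertices spanning no red edge. They form a grid whose rows and columns are both the blue classes. The second reason is symmetric.

We may therefore assume that a third of $W$ survives, and we work within the survivors. Each has red neighbors in two blue classes and blue neighbors in two red classes. Take as rows the components of the graph of red edges, and as columns those of the graph of blue edges.

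**Claim 1:** *If $ab$ and $bc$ are red edges and $a,c$ lie in different blue classes, then $ac$ is a red edge.* Otherwise, let $x$ be a blue neighbor of $c$. The induced path $a,b,c,x$ violates the hypothesis.

**Claim 2:** *Two vertices in the same row and in different blue classes are adjacent.* By Claim 1, it suffices to exclude a shortest red path $a,b,a',c$ of length three. In such a path, Claim 1 puts $a,a'$ in one blue class and $b,c$ in another. Let $z$ be a red neighbor of $a'$ in a third blue class. Claim 1 shows in turn that $zb$, $zc$, $za$ and $ac$ are red edges, a contradiction.

Claim 2 and its symmetric version establish the grid condition for all pairs that do not share both classes. Now let $a,a'$ share both classes but not both lines. By symmetry, assume that their rows differ, and let $b$ be a red neighbor of $a$.

Suppose that their columns also differ, and let $x'$ be a blue neighbor of $a'$. If $a$ and $a'$ were adjacent, the induced path $b,a,a',x'$ would violate the hypothesis.

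Suppose instead that they share a column. A blue neighbor $x$ of $a$ is then adjacent to $a'$. Choose a red neighbor $b'$ of $a'$ outside the blue class of $b$, and a blue neighbor $y$ of $b'$ outside the red class of $x$. If $a$ and $a'$ were nonadjacent, the induced path $b,a,x,a',b',y$ would violate the hypothesis. Hence the survivors form a grid. □

**Proof of Theorem 2.** Call a grid *local* if each cell lies in a closed neighborhood. It suffices to find a local grid containing a fraction $\Omega(\ln^{-4}n)$ of the vertices, and then to repeat on the rest.

We may assume that the graph is connected. Let $V_0,V_1,\dots$ be its breadth-first layers from some vertex. Layers of equal parity are pairwise anticomplete, so it suffices to find such a fraction in each layer $V_h$. For $h\le1$, the layer can serve as a single cell. Let $h\ge2$.

*Red classes.* By Lemma 2(i), there are $P\subseteq V_{h-1}$ and $W_1\subseteq V_h$, with $|W_1|=\Omega(|V_h|/\ln n)$, such that each vertex of $W_1$ has exactly one neighbor in $P$. Partition $W_1$ into red classes according to this neighbor.

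Any two vertices of $P$ are joined by an induced path, possibly an edge, with interior in $V_0\cup\dots\cup V_{h-2}$. Such a path closes into an induced cycle, of length at least four, with every induced path of $W_1$ whose ends are alone in the two corresponding red classes. Since there is no odd hole, we obtain:

(∗) *For two given red classes, all induced paths of $W_1$ with one end alone in each of them have the same parity.*

*Small radius.* In $G[W_1]$, grow a ball around a vertex until the next step would fail to double it. Delete the ball and its neighbors, and repeat. The resulting balls are pairwise anticomplete, cover half of $W_1$, and have radius at most $\kappa=\lceil\log_2n\rceil$. It suffices to treat one ball $W_2$.

Fix a red class $R_0$ of $W_2$. If it contains a third of $W_2$, it serves as a single cell. For $v\in W_2\setminus R_0$, a *ray* of $v$ is a path in $W_2$ from $R_0$ to $v$ whose ends are both alone in their red classes. A shortest ray is induced. Call $v$ *near* if it has a ray of length at most $\kappa+1$, and *far* otherwise.

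Suppose that a third of $W_2$ is far. Let each far vertex $u$ name the red classes, other than its own, met by a shortest path $Q_u$ from $R_0$ to $u$ in $W_2$. Apply Lemma 2(ii). If two retained vertices $u,v$ in different red classes were adjacent, then $Q_u$ followed by $v$ would show that $v$ is near. So the retained vertices form a local grid whose rows and columns are both the red classes.

*Blue classes.* We may now assume that a third of $W_2$ is near. Keep the near vertices whose shortest rays have the most frequent length $d$, and fix a shortest ray for each. Lemma 2(ii) gives a subset $W_3$ of size $\Omega(|W_2|/\ln^2n)$ whose rays, apart from their last vertices, avoid every red class that meets $W_3$.

Let $A$ be the set of penultimate vertices of these rays. For $a\in A$, let $P_a$ be the initial segment, ending at $a$, of a ray in which $a$ is penultimate. No vertex of $W_3$ has a neighbor in $P_a-a$, since it would then have a ray shorter than $d$. By Lemma 2(i), there are $A'\subseteq A$ and $W_4\subseteq W_3$, with $|W_4|=\Omega(|W_3|/\ln n)$, such that each vertex of $W_4$ has exactly one neighbor in $A'$. Partition $W_4$ into blue classes according to this neighbor.

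Let $v_0,\dots,v_k$ be an induced path in $W_4$, with $v_0$ alone in its blue class and $v_k$ alone in its red class. Let $a\in A'$ be adjacent to $v_0$. Then $P_a$ followed by this path is an induced ray of $v_k$, of length $d+k$. The vertex $v_k$ also has an induced ray of length $d$, so $k$ is even by (∗).

Lemma 3 therefore applies to $W_4$. Every red or blue class has a common neighbor, so the resulting grid is local. The total loss is $O(\ln^4n)$. □

**Corollary 2.** *In a perfect graph, every $d$-sparse set can be partitioned into at most $L$ grids, and every $d$-dense set into at most $L$ co-grids. In both cases each cell has at most $d$ vertices, and the two lines through a cell together have at most $2d$ vertices.*

**Proof.** Apply Theorem 2 to the induced subgraph or its complement. In a grid, the two lines through a cell consist of that cell and of neighbors of any one of its vertices. □

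## 4. Relations between the theta body and the stable set polytope

Let $G$, $H$ and $r$ be as in Theorem 1. For $U\subseteq V$, put
$$\psi(U)=\alpha(H[U]),\qquad \phi(U)=\vartheta(\overline{H[U]}).$$
The function $\phi$ is monotone, and additive over sets that are pairwise complete in $G$. Also, $|S\cap U|\le\phi(U)$ for every structure $S$. Our aim is to prove $|U|\le r\,n^{o(1)}\psi(U)\phi(U)$.

We will find many disjoint dense sets, called *tubes*, each divided into *blocks* on which $\phi$ is small. Induction supplies stable sets of $H$ inside the blocks. To combine them, we need large parts of many blocks to be pairwise anticomplete. We obtain these by applying perfection to a random sample that is clustered along the tubes and blocks.

Put $\varepsilon=(\ln n)^{-1/30}$ and
$$\Phi=n^{\varepsilon^{14}},\qquad t_1=n^{\varepsilon^6},\qquad t_2=n^{\varepsilon^3},\qquad \mu=n^{7\varepsilon^2},$$
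and let $M$ be a power of two with $n^{2\varepsilon}\le M<2n^{2\varepsilon}$. For large $n$, each term of the sequence $\ln n,\Phi,t_1,t_2,\mu,n^\varepsilon$ exceeds any fixed power of the preceding term.

### 4.1. Cliques in a clustered sample

Consider disjoint tubes, each partitioned into blocks of size at most $t\delta$, where $t\ge t_1$ and $\delta\ge1$. Let $0<p\le1/\delta$. Independently, select each tube with probability $1/\mu$, each block with probability $p\delta$, and each vertex with probability $1/\delta$. The *clustered sample* $R$ consists of the selected vertices whose block and tube are also selected. Each vertex of a tube belongs to $R$ with probability $p/\mu$.

A *chunk* is a subset of one tube whose intersection with each block is $\delta$-dense. For a subset $B$ of the union of the tubes, let $\Lambda(B)$ be the largest size of a union of pairwise complete chunks contained in $B$. Put
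$$d=\frac{\mu t}{p},\qquad \Xi(B)=p\,\Lambda(B)+\frac p\mu\,\tau_d(B).$$
The function $\Xi$ is monotone, and superadditive over pairwise complete sets.

**Proposition 1.** *For every such $B$, we have $\mathbb E\,\omega(B\cap R)\le\Phi\,\Xi(B)$.*

**Proof.** Write $f(B)=\mathbb E\,\omega(B\cap R)$ and $\beta(B)=K\ln^2n\,(\Xi(B)+t)$, for a large absolute constant $K$.

**Claim 1:** *With probability at least $1-n^{-4}$, every tube $D$ satisfies $\omega(B\cap R\cap D)\le\beta(B)$.*

We may condition on all tubes being selected. By (2), a given block has more than $3t$ vertices in $R$ with probability at most $e^{-t}$. For the blocks $Y$ of $D$, the variables $\min\{\omega(B\cap R\cap Y),3t\}$ are independent. By Lemma 1, their sum has expectation at most
$$O(\ln^2n)\,p\sum_{Y\subseteq D}\tau_\delta(B\cap Y)\le O(\ln^2n)\,p\Lambda(B).$$
By (2), the sum exceeds twice its expectation plus $18t\ln n$ with probability at most $n^{-6}$. A union bound proves the claim.

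For $P\subseteq B$, let $Z_P$ be the largest size of a clique in $P\cap R$ with at most $\beta(B)$ vertices in each tube. Omitting a tube decreases $Z_P$ by at most the number of vertices that a fixed optimal clique has in that tube. Hence $Z_P/\beta(B)$ is a self-bounding function of the independent sets $R\cap D$. On the event of Claim 1, $Z_P=\omega(P\cap R)$ for all $P\subseteq B$. Thus (2) gives
$$\Pr[\omega(B\cap R)>2f(B)+4\beta(B)\ln n]\le2n^{-4}, \tag{3}$$
and, for every nonempty family $\mathcal F$ of subsets of $B$,
$$\mathbb E\max_{F\in\mathcal F}\omega(F\cap R)\le2\max_{F\in\mathcal F}f(F)+\beta(B)\ln|\mathcal F|+1. \tag{4}$$

Put $\lambda=e^{\sqrt{\ln n}}$ and $\Phi_j=\lambda(\ln n)^{9j}$. We prove by induction on $j$ that $f(B)\le\Phi_j\Xi(B)$ whenever $|B|<\lambda^j$. If $|B|\le d$, then $f(B)\le p|B|/\mu\le\Xi(B)$, which also covers $j=0$. So assume $|B|>d$, and note that then $\Xi(B)\ge t/2$.

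**Claim 2:** *If $P\subseteq B$ is a co-grid whose cells have size at most $|B|/\lambda$, then $f(P)=O(\ln^3n)\,\Phi_{j-1}\Xi(B)$.*

By induction and (3), with probability at least $1-2n^{-3}$ every cell $X$ satisfies
$$\omega(X\cap R)=O(\ln^3n)\,\Phi_{j-1}(\Xi(X)+t). \tag{5}$$
Fix a maximal set $P'\subseteq P$ with at most $\lfloor d/2\rfloor$ vertices on each line. It is $d$-dense, so $\mathbb E|P'\cap R|\le\Xi(B)$. Every vertex of $P\setminus P'$ lies on a line where the bound $\lfloor d/2\rfloor$ is attained. There are at most $8\tau_d(B)/d\le8\Xi(B)/t$ such lines.

A clique in $P\setminus P'$ meets at most one cell of each line, so it meets at most $8\Xi(B)/t$ cells. These cells are pairwise complete, so their values of $\Xi$ sum to at most $\Xi(B)$. Summing (5) over them proves the claim, since the exceptional event contributes at most $1$ to the expectation.

Now apply the container procedure to $B$ in $\overline G$, with $\gamma=1/\lambda$. By Corollary 2, each output is a union of at most $L$ co-grids as in Claim 2. By (4),
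$$f(B)\le2\lambda\ln n+O(L\ln^3n)\,\Phi_{j-1}\Xi(B)+3\lambda\beta(B)\ln^2n+1\le\Phi_j\Xi(B).$$
This completes the induction. For $j=\lfloor\sqrt{\ln n}\rfloor+1$, we have $\lambda^j>n$ and $\Phi_j\le\Phi$. □

### 4.2. Choosing the tubes

We first show that $\phi$ can be distributed over the lines of a co-grid. This is the only step that would fail if $\phi$ were the clique number of $H$.

**Lemma 4.** *Every co-grid $D$ can be partitioned into possibly empty sets $Y_\ell\subseteq\ell$, one for each line $\ell$, with $\sum_\ell\phi(Y_\ell)\le4\phi(D)$.*

**Proof.** Every edge of $\Gamma=\overline{H[D]}$ lies in a line. Let $\Gamma_1$ and $\Gamma_2$ be the spanning subgraphs formed by the edges inside rows and inside columns, respectively.

Let $x\in TH(\Gamma_1)\cap TH(\Gamma_2)$. For each line $\ell$, take a matrix $C_\ell$ satisfying (1) for $\Gamma[\ell]$, padded with zeros. For each cell $X$, let $x_X$ be $x$ with its entries outside $X$ set to zero. The matrix
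$$C=\sum_\ell C_\ell+\sum_Xx_Xx_X^{\mathsf T}$$
is positive semidefinite. It satisfies $C_{vv}\le2x_v-x_v^2$, and $C_{uv}=-x_ux_v$ on every edge of $\Gamma$. Hence $C/4$ shows that $x/2\in TH(\Gamma)$, and $\sum_vx_v\le2\phi(D)$.

By down-closedness and the minimax theorem,
$$2\phi(D)\ge\max_{x^i\in TH(\Gamma_i)}\sum_v\min\{x^1_v,x^2_v\}=\min_{u\in[0,1]^D}\big(\vartheta(\Gamma_1,u)+\vartheta(\Gamma_2,\mathbf 1-u)\big).$$
For a minimizing $u$, assign $v$ to its row if $u_v\ge1/2$, and to its column otherwise. This costs at most another factor of two. □

We now choose tubes for which both terms of $\Xi$ are small.

**Lemma 5.** *Let $U\ne\emptyset$ and $k=\phi(U)$. Suppose that every subset of $U$ of size at least $|U|/2$ contains a clique of size $M$. Then there are disjoint tubes $D_1,\dots,D_Q\subseteq U$, partitioned into blocks, and numbers $t\in\{t_1,t_2\}$, $m\in[n^\varepsilon,M]$, $T>0$ and $\Delta\ge1$, such that the following hold with*
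$$\delta=\max\{1,\Delta/t\},\qquad p=\frac{m}{t^2T},\qquad U'=D_1\cup\dots\cup D_Q.$$

(a) *Each tube has at least $T$ vertices and is $1/(tp)$-dense, and $|U|\le tQT$.*

(b) *Each block $Y$ has $|Y|\le\Delta\le\min\{|U|/m,\,1/(tp)\}$ and $\phi(Y)\le k|Y|/T$.*

(c) *$\Lambda(U')\le\theta T/\Phi^3$, where $\theta=1$ if $\delta>1$, and $\theta=t$ if $\delta=1$.*

(d) *$\tau_{\mu t/p}(U')\le\mu T/\Phi^3$.*

**Proof.** For powers of two $N,a,b\ge1$, say that a co-grid has *type* $(N,a,b)$ if it has $N$ vertices, rows of size at most $a$, and columns of size at most $b$. Define the potential
$$\Pi(N,a,b)=N\,\min\{M,N/z\}^{1/\varepsilon}\,z^{-\varepsilon^2}(ab)^{-\varepsilon^6},\qquad z=\max\{a,b\}.$$
As a function of positive reals, it increases with $N$ and decreases with $a$ and $b$.

While at least half of $U$ remains, remove a co-grid having a type of largest potential. Only $O(\ln^3n)$ types occur, so the removed co-grids of some type $(N,a,b)$ cover $\Omega(|U|/\ln^3n)$ vertices. Keep only these, and assume $a\ge b$ by symmetry. Put $\Pi_0=\Pi(N,a,b)$ and $m=\min\{M,N/a\}$. A clique of size $M$ has type $(M,1,1)$, so $nm^{1/\varepsilon}\ge\Pi_0\ge M^{1/\varepsilon}$. Hence $m\ge n^\varepsilon$.

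All kept vertices were available when the first kept co-grid was chosen, so no co-grid among them has a type of potential above $\Pi_0$. Rounding to powers of two, if they contain a co-grid with at least $N'>0$ vertices, rows of size at most $a'$, and columns of size at most $b'$, then
$$\Pi(N'/2,2a',2b')\le\Pi_0. \tag{6}$$

Call a cell *small* if it has at most $b/t_1$ vertices, and *large* otherwise. We extract a tube from each kept co-grid.

*Case I: small cells contain half of its vertices.* Put $t=t_1$ and $T=N/16$. Apply Lemma 4 to the union of the small cells, and discard the sets with $\phi(Y_\ell)>k|Y_\ell|/T$. They contain at most $4T=N/4$ vertices. Among the remaining sets, either those assigned to rows or those assigned to columns contain at least $T$ vertices. Take these as the blocks, with $\Delta=a$ or $\Delta=b$, respectively.

*Case II: large cells contain half of its vertices.* Put $t=t_2$ and $T=N/(4t_1)$. Each column has at most $t_1$ large cells. Keeping only the largest cell of each column leaves at least $2T$ vertices, whose rows are now pairwise complete. The values of $\phi$ on these rows sum to at most $k$. Discard the rows $Y$ with $\phi(Y)>k|Y|/T$, losing at most $T$ vertices. Take the other rows as the blocks, with $\Delta=a$.

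There are three possible outcomes, and we keep the tubes with the most frequent one. In every outcome,
$$4T\le N\le tT/\Phi^4.$$
Each tube is $2a$-dense, and $2a\le2N/m\le tT/m=1/(tp)$. Properties (a) and (b) follow.

To prove (c), let $A$ be a union of pairwise complete chunks. It is a co-grid whose lines are the lines of the individual chunks. In particular $|A|<2N$, which proves (c) when $\delta=1$. Now let $\delta=\Delta/t>1$, and suppose that $|A|>T/\Phi^3$.

In Case I, the cells of a block are pairwise anticomplete and have size at most $\delta$. A $\delta$-dense subset of a block therefore has at most $2\delta$ vertices. So, for $A$, one of the two line bounds $a,b$ can be multiplied by $2/t_1$. Taking $N'=N/\Phi^4$ in (6) gives
$$1\ge(2\Phi^4)^{-1}(4\Phi^4)^{-1/\varepsilon}\,2^{-\varepsilon^2}(t_1/8)^{\varepsilon^6}\ge n^{\varepsilon^{12}-5\varepsilon^{13}},$$
a contradiction.

In Case II, the blocks of a tube are pairwise complete, so $A$ is $\delta$-dense. By Corollary 2, it contains a co-grid with at least $2N/t_1^2$ vertices and lines of size at most $2a/t_2$. Since $t_2\ge4t_1^2$, the minimum in the potential does not decrease. Hence (6) gives
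$$1\ge t_1^{-2}(t_2/4)^{\varepsilon^2}n^{-\varepsilon^6}\ge\tfrac12\,n^{\varepsilon^5-3\varepsilon^6},$$
again a contradiction.

Finally, suppose that (d) fails, and write $d=\mu t/p=\mu t^3T/m$. By Corollary 2, $U'$ contains a co-grid with at least $2\mu N/t$ vertices and lines of size at most $\min\{2d,n\}$. Since $(\mu N/t)/(4d)\ge m/t^4$, inequality (6) gives
$$1\ge\frac\mu t\,t^{-4/\varepsilon}(2n)^{-\varepsilon^2-2\varepsilon^6}\ge\mu\,n^{-6\varepsilon^2},$$
which is false. □

### 4.3. From tubes to a stable set

**Proposition 2.** *Let $U\subseteq V$ and $h\ge rM$. Suppose that $|A|\le h\,\psi(A)\phi(A)$ for all $A\subseteq U$ with $|A|\le|U|n^{-\varepsilon}$. Then $|U|\le n^{8\varepsilon^2}h\,\psi(U)\phi(U)$.*

**Proof.** Assume $U\neq\emptyset$ and put $k=\phi(U)$. If the hypothesis of Lemma 5 fails, perfection gives a stable set of $G[U]$ of size at least $|U|/(2M)$. This set is $rk$-sparse in $H$, so $\psi(U)\ge|U|/(2Mrk)$, and we are done.

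Otherwise take the tubes of Lemma 5. By (b), any block gives $\psi(U)\ge T/(hk)$. Together with (a), this settles the case $Q\le2\mu t^2$. Assume from now on that $Q>2\mu t^2$.

*Step 1: a large stable set in the sample.* By Proposition 1, (c) and (d), the clustered sample satisfies $\mathbb E\,\omega(R)\le2\theta pT/\Phi^2$. The number $s$ of selected tubes is at least $Q/(2\mu)$ with probability greater than $1/2$. We can therefore fix the selected tubes so that
$$s\ge Q/(2\mu)\ge t^2\qquad\text{and}\qquad\mathbb E\,\omega(R)\le4\theta pT/\Phi^2,$$
where only the blocks and vertices are now random. Let $W$ be the union of the selected tubes.

We have $\mathbb E|R|\ge psT\ge m$, and the variance of $|R|$ is at most $(t+1)\mathbb E|R|$. Hence $|R|\ge psT/2$ with probability $1-o(1)$. Perfection gives $\alpha(R)\omega(R)\ge|R|$. By Markov's inequality, with probability at least $1/2-o(1)$,
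$$\alpha(R)\ge\frac{\Phi^2s}{16\,\theta}. \tag{7}$$

*Step 2: a sparse set containing large parts of blocks.* Run the container procedure on $W$ with $\gamma=t^2/s$ and one additional rule. Call a block $Y$ *light* if the current set $F$ has $|F\cap Y|<\delta$. Whenever the procedure would stop with $F\ne\emptyset$ and at least half of $F$ in light blocks, delete those vertices and continue. Call the deleted set *pruned*.

The bounds on the numbers of marks and runs are unchanged. A run has $O(\ln n)$ pruned sets, and none if $\delta=1$. The collection of all possible runs does not depend on $R$.

If $B\subseteq W$ and $0<\sigma\le1$ satisfy $\sigma|B\cap Y|\le\delta$ for every block $Y$, then
$$\mathbb E\,e^{\sigma|R\cap B|}\le\prod_Y\Big(1+p\delta\big(e^{2\sigma|B\cap Y|/\delta}-1\big)\Big)\le e^{7\sigma p|B|}. \tag{8}$$
Take $\sigma=1/t$ and a union bound over the at most $\exp(3s\ln^2n/t^2)$ runs. With probability $1-o(1)$, every output $F$ satisfies
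$$|R\cap F|\le7p|F|+4s\ln^2n/t. \tag{9}$$

Let $P$ be a pruned set and $D$ a selected tube. A nonempty stable subset of $D$ lies in $D\setminus N(v)$ for some $v\in D$, and this set has at most $1/p$ vertices by (a). So (8) with $\sigma=1$ gives $\mathbb E\,e^{\alpha(R\cap P\cap D)}\le e^7n$. The tubes are independent, whence $\mathbb E\,e^{\alpha(R\cap P)}\le(e^7n)^s$. By another union bound, with probability $1-o(1)$ every pruned set satisfies
$$\alpha(R\cap P)\le2s\ln n. \tag{10}$$

Fix $R$ satisfying (7), (9) and (10), and run the procedure on a maximum stable set of $R$. Each vertex of this stable set is marked, pruned, or in the output $F$. Therefore
$$\frac{\Phi^2s}{16\,\theta}\le7p|F|+O(\ln^3n)\,\frac s\theta,\qquad\text{and so}\qquad |F|\ge\frac{\Phi s}{tp}. \tag{11}$$
The set $F$ is $\gamma|F|$-sparse. Its part $F'$ in blocks that are not light has size at least $|F|/2$.

*Step 3: placing parts of blocks on lines.* Partition $F'$ into at most $L$ grids by Corollary 2. In each nonempty intersection of a grid with a tube, choose a vertex $v$ and keep only its neighbors. By (a) and (11), this discards at most $Ls/(tp)\le|F|/8$ vertices.

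The neighbors of $v$ in its grid lie on its two lines. So what remains of each block can be divided into at most $2L$ *pieces*, each contained in a line of one grid. Discard the pieces of size less than $\delta/(8L)$. Every block meeting $F'$ has at least $\delta$ vertices in it, so this discards at most $|F'|/4$ vertices. At least $|F|/4$ vertices remain. Fix a grid whose pieces contain at least $|F|/(4L)$ of them.

*Step 4: building a stable set of $H$.* Declare the vertices of these pieces *alive*, and let $J=\emptyset$. While some piece has at least half of its vertices alive, let $A$ be its alive part and add a maximum stable set of $H[A]$ to $J$. By (b) and the hypothesis, the added set has size at least
$$\frac{|A|}{h\,\phi(A)}\ge\frac{\delta}{16L}\cdot\frac{T}{hk\Delta}\ge\frac{T}{16Lthk}.$$
It is stable in $G$ and lies on a line, so it lies in one cell. Kill the at most $2\gamma|F|$ vertices on the two lines through that cell. Also kill every vertex sharing a structure with an added vertex. This keeps $J$ stable in $H$.

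When the process ends, at least $|F|/(8L)$ vertices are dead. Structures account for at most $rk\,\psi(U)$ of them. If $rk\,\psi(U)\ge|F|/(16L)$, we use the consequence $|F|\ge\Phi|U|/(2\mu M)$ of (a) and (11) to get $|U|\le\mu Mrk\,\psi(U)$.

Otherwise there were at least $1/(32L\gamma)=s/(32Lt^2)$ rounds, so $\psi(U)\ge sT/(512L^2t^3hk)$. Since $|U|\le2\mu tsT$, we get $|U|\le1024L^2\mu t^4hk\,\psi(U)$. In both cases the proposition follows. □

### 4.4. Proofs of the main results

**Proof of Theorem 1.** By induction on $j$, Proposition 2 gives $|U|\le rMn^{8j\varepsilon^2}\psi(U)\phi(U)$ whenever $|U|<n^{j\varepsilon}$. Taking $j=\lfloor1/\varepsilon\rfloor+1$, we obtain
$$|U|\le rn^{11\varepsilon}\psi(U)\phi(U)\qquad\text{for all }U\subseteq V.$$
Repeatedly removing maximum stable sets now shows that $\chi(H[U])\le rn^{12\varepsilon}\phi(U)$.

Let $x\in TH(H)$, and put $U_i=\{v:2^{-i-1}<x_v\le2^{-i}\}$ for $0\le i\le\log_2n$. Since $xy\le1$ for all $y\in TH(\overline H)$, we have $\phi(U_i)\le2^{i+1}$. An optimal coloring of $H[U_i]$ thus shows that the restriction of $x$ to $U_i$ belongs to $2rn^{12\varepsilon}STAB(H)$. The remaining coordinates of $x$ sum to at most $1$. Hence $x\in rn^{13\varepsilon}STAB(H)$. Finally, $n^\varepsilon=\exp((\ln n)^{29/30})$. □

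**Proof of Corollary 1.** The first inequality follows from $STAB(G_3)\subseteq TH(G_3)$. For the second, assume that the weights sum to $1$. Some single vertex then shows that $\mathrm{OPT}\ge1/n$.

Draw $n^2$ structures independently according to $w$, treat them as distinct, and give them unit weights. Let $G_3'$ be the transformed graph of this instance. It has at most $n^3$ vertices. Assign to each of them the vector of the corresponding vertex in an optimal solution for $\vartheta(G_3,w)$. This is feasible, so $\mathbb E\,\vartheta(G_3')\ge n^2\vartheta(G_3,w)$.

The graph $G$ has at most $2^n$ stable sets, so (2) gives $\mathbb E\,\alpha(G_3')\le2n^2\mathrm{OPT}+n\le3n^2\mathrm{OPT}$. By Theorem 1 with $r=1$, we always have $\vartheta(G_3')\le\rho(n^3)\alpha(G_3')$. Taking expectations completes the proof. □

## 5. Lower bounds

In this section the structures partition $V$ and have unit weights, so $G_3=G+\mathcal S$ and $\mathrm{OPT}=\alpha(G_3)$.

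### 5.1. The clique inequalities

**Proposition 3.** *For every integer $q\ge2$, there is an instance on a perfect graph with $n=q^4$ vertices in which a nonnegative point satisfying all clique inequalities of $G_3$ has value at least $(q/2)\,\mathrm{OPT}$.*

**Proof.** Let $V=[q]\times[q^2]\times[q]$. Make distinct vertices $(i,j,l)$ and $(i',j',l')$ adjacent if $(i,j)=(i',j')$, or if $i\ne i'$ and $j\ne j'$. This is the complement of the line graph of $K_{q,q^2}$ with cliques substituted for its vertices, so it is perfect. The structures are the sets with fixed $i$ and $l$.

A stable set of $G_3$ has either a common $i$ and distinct values of $l$, or a common $j$ and distinct values of $i$. Thus $\mathrm{OPT}\le q$.

In a clique of $G_3$, different values of $i$ use different values of $j$, and the vertices with a given $i$ have a common $j$ or a common $l$. Each of these two kinds of $i$ contributes at most $q^2$ vertices in total. Hence the constant vector $1/(2q^2)$ satisfies all clique inequalities, and its value is $q^2/2$. □

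### 5.2. The theta body

**Theorem 3.** *There are a constant $c>0$ and instances on arbitrarily large perfect graphs with $\vartheta(G_3)\ge e^{c\sqrt{\ln n}}\,\mathrm{OPT}$, where $n$ is the number of vertices.*

**Proof.** Fix $d\ge1$, and put $q=8\cdot4^d$ and $m=q^2/4$. We use the points and lines of the affine plane of order $q$.

Take a clique of *selectors*, one for each ordered pair $(\ell,\ell')$ of lines. For each $s\in[m]$, take a clique of *labels* $(s,u,v)$, one for each ordered pair of points. These $m$ cliques are pairwise anticomplete. Join $(\ell,\ell')$ to $(s,u,v)$ when $u\notin\ell$ and $v\notin\ell'$. The resulting graph consists of complements of bipartite graphs glued along a clique, so it is perfect.

Obtain a perfect graph $B$ by replacing each selector with $m$ pairwise nonadjacent copies, and each label with nonadjacent *left* and *right* copies. It has at most $q^6$ vertices. Define the following $m+2q^2=9m$ structures:

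- for each $i\in[m]$, the $i$-th copies of all selectors;
- for each point $u$, the left copies of all labels $(s,u,v)$;
- for each point $v$, the right copies of all labels $(s,u,v)$.

Let $B^+$ be $B$ with these structures converted into cliques.

**Claim 1:** *Every stable set $I$ of $B$ satisfies $\sum_S\min\{|I\cap S|,q/32\}\le9m/4$.*

The set $I$ uses at most one label for each $s$. If it uses no selector, then $|I|\le2m$. If it uses $(\ell,\ell')$, the selector copies contribute at most $m$. The left structures of points on $\ell$ and the right structures of points on $\ell'$ contribute at most $2q\cdot q/32=m/4$. Each label used has at most one copy outside those structures, so the remaining contribution is at most $m$.

**Claim 2:** *$\vartheta(B^+)\ge7m/3$.*

We work with functions of a uniformly random pair $(\ell,\ell')$, with inner product $\mathbb E[fg]$ and $e=1$. Give each selector its indicator function. For a point $u$, put $f_u(\ell)=q\,\mathbf 1[u\in\ell]-1$. Then $\mathbb Ef_u=0$, and $F_{uu'}=\mathbb E[f_uf_{u'}]$ equals $q-1$ if $u=u'$ and $-1/(q+1)$ otherwise. The rows of $F$ sum to zero.

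The function $g_{uv}=1-f_u(\ell)f_v(\ell')$ has mean $1$ and vanishes at the selectors adjacent to $(s,u,v)$. Moreover,
$$\langle g_{uv},g_{u'v'}\rangle=1+F_{uu'}F_{vv'}\ge0.$$
Let $A$ be the matrix indexed by labels that has this entry when $(s,u,v)$ and $(s',u',v')$ agree in at least one coordinate, and zero otherwise. Its row sums are at most $q^4+2mq^2=3q^4/2$. With $x=2/(3q^4)$, the matrix $x\,\mathrm{Id}-x^2A$ is therefore positive semidefinite. Write it as the Gram matrix of vectors $b_{suv}$ orthogonal to all the functions above.

Give the label $(s,u,v)$ the vector $xg_{uv}+b_{suv}$. Its squared norm and its inner product with $e$ both equal $x$. Distinct labels that agree in a coordinate receive orthogonal vectors. Giving each copy the vector of its original yields a point of $TH(B^+)$ of value $m+2mq^4x=7m/3$. This proves the claim.

Let $G^{(0)}$ be a single vertex forming one structure. Obtain $G^{(j)}$ by substituting $G^{(j-1)}$ for every vertex of $B$, and take as structures the products of a structure of $B$ with one of $G^{(j-1)}$. Then $G^{(j)}$ is perfect and has $(9m)^j$ structures.

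Vertices that are adjacent after the conversion into cliques are adjacent in $B^+$ in some coordinate. Tensor products of the vectors of Claim 2 thus show that the theta value of this instance is at least $(7m/3)^j$.

We show by induction that its optimum is at most $(9m/4)^j$ for $j\le d$. A stable set of $G^{(j)}$ projects onto a stable set $I$ of $B$. The number of structures with first factor $S$ that it meets is at most
$$\min\{|I\cap S|\,(9m/4)^{j-1},\,(9m)^{j-1}\}=(9m/4)^{j-1}\min\{|I\cap S|,\,4^{j-1}\}.$$
Since $4^{j-1}\le q/32$, Claim 1 completes the induction. Hence $G^{(d)}$ has gap at least $(28/27)^d$, and it has at most $q^{6d}=2^{O(d^2)}$ vertices. □

## 6. Concluding remarks

On perfect graphs, the worst-case gap of the theta relaxation of STABws lies between $\exp(\Omega((\ln n)^{1/2}))$ and $\exp(O((\ln n)^{29/30}))$, whereas the clique relaxation has a polynomial gap. We have not optimized the exponent $29/30$, and we do not know whether $1/2$ is the correct one. The factor $r$ in Theorem 1 cannot be replaced by $r^{1-c}$ for any fixed $c>0$: take $G$ edgeless and let $\mathcal S$ be the edge set of a graph from [6].

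Our proof selects co-grids of maximum potential and does not round a semidefinite solution efficiently. It remains open whether the theta relaxation can be rounded in polynomial time within the factor of Corollary 1.
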